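\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Companion $\ell$-ifications of matrix polynomials\\ when $\ell$ does not divide the grade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A companion $\ell$-ification is a template that produces a strong $\ell$-ification of every $m\times n$ matrix polynomial of grade $d>\ell$, and whose coefficients contain only constants and constant multiples of single entries of the coefficients of the polynomial. The known templates require that $\ell$ divides $d$. Strong block minimal bases $\ell$-ifications are available whenever $\ell$ divides $nd$ or $md$, but in this generality they are obtained by solving linear systems. We study when this arithmetic can be avoided. Over any field, we construct a companion $\ell$-ification whenever $\ell$ divides $nd$ or $md$ and $d=2\ell$, $d=2\ell+1$ or $d\geq 3\ell$. For square matrix polynomials over an algebraically closed field, we prove that no companion $\ell$-ification exists if $\ell<d<2\ell$. In the same setting, we prove that for $2\ell+1<d<3\ell$ there is none that uses each entry only once, and none that remains valid when entries are replaced by blocks. This settles the existence problem for these two classes of templates, and for all templates when $\ell=2$: a companion quadratification for $n\times n$ polynomials of grade $d>2$ exists if and only if $nd$ is even and $d\neq 3$. Finally, if $\ell$ divides $nd$ and $n/m$ is large enough in terms of $\ell$ and $d$, we show that no grade is excluded.
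\end{abstract}

\noindent{\bf Key words.} matrix polynomial, strong $\ell$-ification, companion form, quadratification, dual minimal bases, block minimal bases matrix polynomial

\smallskip
\noindent{\bf AMS subject classifications.} 15A18, 15A22, 15A54, 65F15

\section{Introduction}\label{sec:intro}

The eigenstructure of an $m\times n$ matrix polynomial $P(\lambda)$ of grade $d$ is usually computed from a pencil with the same finite and infinite elementary divisors. The pencils preferred in practice are \emph{companion forms}, such as the Frobenius and Fiedler pencils \cite{Fiedler} and many block Kronecker pencils \cite{DLPV}. They are valid for all polynomials of a given size and grade, and they are assembled by copying the coefficients of $P(\lambda)$ into fixed positions. No rounding errors are committed in forming them.

\emph{Strong $\ell$-ifications} play the same role with a polynomial of grade $\ell$ in place of a pencil. They were introduced by De Ter\'an, Dopico and Mackey \cite{DDM}, who also defined \emph{companion $\ell$-ifications} and constructed the first ones, for $\ell$ dividing $d$. De Ter\'an, Dopico and Van Dooren \cite{DDV} then obtained strong $\ell$-ifications under the weaker assumption that $\ell$ divides $nd$ or $md$, at the price of solving linear systems. A different construction, which also involves arithmetic, is due to Bini and Robol \cite{BR}.

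Dopico, P\'erez and Van Dooren \cite{DPV} placed the constructions of \cite{DDM,DDV} in the family of \emph{strong block minimal bases matrix polynomials}. Their procedure works whenever $\ell$ divides $nd$ or $md$, and again requires the solution of a linear equation. When $\ell$ divides $d$, the subfamily of block Kronecker matrix polynomials supplies many companion forms. Structured companion forms in this subfamily were studied by De Ter\'an, Hernando and P\'erez \cite{DHP}, whose definition of companion form assumes that $\ell$ divides $d$.

Thus, two divisibility conditions appear in \cite{DPV}: one for constructing $\ell$-ifications, and a stronger one for constructing them without arithmetic. In this paper, we ask whether the stronger condition is needed. For instance, an $n\times n$ polynomial of odd grade has a strong quadratification when $n$ is even. Can one be written down by copying entries? As far as we know, no companion form has been given, and none has been ruled out, in a case where $\ell$ divides $nd$ but not $d$. We show that the answer is affirmative for grades $5,7,9,\ldots$ and negative for grade $3$. For general $\ell<d$, the relevant condition turns out to be
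\begin{equation}\label{eq:grades}
d=2\ell,\qquad d=2\ell+1,\qquad\text{or}\qquad d\geq 3\ell .
\end{equation}

Our contributions are of three kinds. First, over any field, we construct a companion $\ell$-ification whenever $\ell$ divides $nd$ or $md$ and \eqref{eq:grades} holds (Theorem \ref{thm:companion} and Corollary \ref{cor:existence}). It is a strong block minimal bases matrix polynomial in which each coefficient of $P(\lambda)$ appears once, as a whole block, and all other entries of the coefficients are $0$ or $\pm1$. Eigenvectors and minimal bases of $P(\lambda)$ are recovered by extracting a block.

Second, for $m=n$ and an algebraically closed field, we prove nonexistence results for templates that need not belong to any known family (Theorem \ref{thm:classification}). There is no companion $\ell$-ification if $\ell<d<2\ell$ or if $2\ell+1<d\leq\sqrt5\,\ell$. In the whole range $2\ell+1<d<3\ell$ there is none \emph{without repetition}, and none that is \emph{blockwise}, that is, still valid when entries are replaced by square blocks. The companion forms of \cite{DDM,DPV,DHP} are all blockwise. Hence, in either class, a companion $\ell$-ification exists if and only if $\ell$ divides $nd$ and \eqref{eq:grades} holds. For $\ell=2$ no restriction on the template is needed. We do not settle the case of templates outside both classes when $\max\{2\ell+1,\sqrt5\,\ell\}<d<3\ell$.

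Third, we consider rectangular polynomials, with $\ell$ dividing $nd$ or $md$. The procedure of \cite{DPV}, with minimal bases that do not depend on $P(\lambda)$, can produce a companion form exactly when \eqref{eq:grades} holds (Theorem \ref{thm:fixed}). In contrast, if $\ell$ divides $nd$ and $n/m$ is large enough in terms of $\ell$ and $d$, other companion forms exist even when \eqref{eq:grades} fails (Theorem \ref{thm:wide}). So the shape of the polynomial matters in the nonexistence results.

Our construction uses zigzag matrices, an idea from \cite{zigzag} that also underlies \cite{DDV}. The new ingredient is a dual basis with two monomial blocks at a distance that is not a multiple of $\ell$, whose remaining columns carry no data. The nonexistence results rest on a variant with signed weights of the Singleton bound \cite{Singleton}. We combine it with two standard techniques: comparing low order terms of a determinantal representation, as in \cite{ABV}, and Flanders' argument for spaces of matrices of bounded rank \cite{Flanders}.

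Section \ref{sec:def} collects the definitions and the known results that we use. Section \ref{sec:construction} contains the construction. Sections \ref{sec:square} and \ref{sec:rectangular} deal with the existence problem for square and rectangular polynomials, respectively, and Section \ref{sec:conclusions} lists what remains open.

\section{Definitions, notation, and known results}\label{sec:def}

We denote by $\FF$ a field and by $\overline{\FF}$ its algebraic closure. A matrix polynomial $P(\lambda)=\sum_{t=0}^dP_t\lambda^t$ with $P_t\in\FF^{m\times n}$ has \emph{grade} $d$, whether or not $P_d=0$, and $\rev_dP(\lambda):=\lambda^dP(1/\lambda)$. We refer to the $mn(d+1)$ entries of $P_0,\ldots,P_d$ as the \emph{variables}. We always assume that $1\leq\ell<d$, and we often omit the argument $\lambda$.

\begin{definition}[\cite{DDM}]
A matrix polynomial $\LL(\lambda)$ of grade $\ell$ is an \emph{$\ell$-ification} of $P(\lambda)$ if $U\LL V=I_s\oplus P$ for some $s\geq0$ and some unimodular matrix polynomials $U$ and $V$. It is a \emph{strong $\ell$-ification} if, in addition, $\rev_\ell\LL$ is an $\ell$-ification of $\rev_dP$. For $\ell=2$ we speak of \emph{quadratifications}.
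\end{definition}

\begin{definition}[{\cite[Definition 5.1]{DDM}}]
A \emph{template} of grade $\ell$ is an expression $\LL[P](\lambda)=\sum_{a=0}^\ell\LL_a\lambda^a$ of fixed size in which every entry of every $\LL_a$ is a constant or a constant multiple of one variable. It is a \emph{companion $\ell$-ification}, or \emph{companion form}, if $\LL[P]$ is a strong $\ell$-ification of $P$ for every $m\times n$ matrix polynomial $P$ of grade $d$.
\end{definition}

If $m=n$, a companion form has size
\begin{equation}\label{eq:size}
\frac{nd}{\ell}\times\frac{nd}{\ell},
\end{equation}
so $\ell$ must divide $nd$. Indeed, when $P_d=I_n$, the matrix $\LL_\ell$ is nonsingular and $\det\LL[P]$ has degree $nd$.

A template can also be applied to a $pm\times pn$ polynomial. We partition its coefficients into blocks of size $p\times p$, and replace each variable by the corresponding block and each constant entry $\alpha$ by $\alpha I_p$. The resulting template is denoted by $\LL^{(p)}$.

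\begin{definition}
A companion form $\LL$ is \emph{blockwise} if $\LL^{(p)}$ is a companion form for every $p\geq1$. A template is \emph{without repetition} if each variable occurs in at most one entry of $[\LL_0\ \cdots\ \LL_\ell]$.
\end{definition}

A template built from multiples of $I$ and of $P_0,\ldots,P_d$, and valid for all sizes, is a blockwise companion form with $m=n=1$. When $\ell$ does not divide $d$, \eqref{eq:size} shows that no such template exists, and blockwise forms with $n>1$ are the natural substitute.

All the minimal bases in this paper have equal row degrees. By \cite{Forney}, a matrix polynomial $K(\lambda)$ of grade $j$ is a \emph{minimal basis of row degree $j$} if and only if its coefficient of $\lambda^j$ and all the matrices $K(\lambda_0)$, $\lambda_0\in\overline{\FF}$, have full row rank. Two minimal bases $K$ and $N$ are \emph{dual} if $KN^T=0$ and their numbers of rows add up to their common number of columns. The basic example is formed by $L_k$ and $\Lambda_k^T$, where
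\[
L_k(\lambda):=\begin{bmatrix}-1&\lambda\\&\ddots&\ddots\\&&-1&\lambda\end{bmatrix}\in\FF[\lambda]^{k\times(k+1)},
\qquad
\Lambda_k(\lambda)^T:=\begin{bmatrix}\lambda^k&\cdots&\lambda&1\end{bmatrix}.
\]

Results from \cite{DPV} are cited with the numbering of its arXiv version.

\begin{theorem}\label{thm:dual}
Let $j,e,m_1,n$ be positive integers.
\begin{itemize}
\item[\rm(a)] {\rm\cite[Theorem 6.1]{zigzag}} Dual minimal bases $K$, with $m_1$ rows of degree $j$, and $N$, with $n$ rows of degree $e$, exist if and only if $m_1j=ne$.
\item[\rm(b)] {\rm\cite{Forney}} For such bases, every nonzero polynomial row vector $u$ with $uN^T=0$ has degree at least $j$.
\item[\rm(c)] {\rm\cite[Lemma 5.2]{DPV}} For such bases and every $Q$ of grade $e+j$ with $n$ rows, the equation $NB=Q$ has a solution $B$ of grade $j$.
\end{itemize}
\end{theorem}

In the next theorem we allow $\eta=0$, in which case $K_2$ is absent and $N_2=I_m$, and likewise $\epsilon=0$.

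\begin{theorem}[{\cite[Theorem 4.2]{DPV}}]\label{thm:DPV}
Let $K_1,N_1$ be dual minimal bases of row degrees $\ell$ and $\epsilon$, and let $K_2,N_2$ be dual minimal bases of row degrees $\ell$ and $\eta$, with $\ell+\epsilon+\eta=d$. If $M$ has grade $\ell$ and $N_2MN_1^T=P$, then the strong block minimal bases matrix polynomial
\begin{equation}\label{eq:BMB}
\begin{bmatrix}M(\lambda)&K_2(\lambda)^T\\K_1(\lambda)&0\end{bmatrix}
\end{equation}
is a strong $\ell$-ification of $P$, considered with grade $d$.
\end{theorem}

We also need two classical results on spaces of matrices.

\begin{theorem}\label{thm:classical}
Let $\FF$ be algebraically closed.
\begin{itemize}
\item[\rm(a)] {\rm(Dieudonn\'e \cite{Dieudonne})} A linear bijection of $\FF^{n\times n}$ that maps singular matrices to singular matrices has the form $X\mapsto UXV$ or $X\mapsto UX^TV$, with $U$ and $V$ nonsingular.
\item[\rm(b)] {\rm(Gerstenhaber \cite{Gerstenhaber})} A linear space of nilpotent $h\times h$ matrices has dimension at most $h(h-1)/2$.
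\end{itemize}
\end{theorem}

\section{Constructing companion $\ell$-ifications}\label{sec:construction}

In this section $\FF$ is arbitrary. For block Kronecker matrix polynomials, $N_1$ consists of monomial blocks $\lambda^{j\ell}I_n$, and this is why $N_2MN_1^T=P$ can be solved by copying. We will keep enough monomial blocks to hold all the coefficients of $P$, but one gap between their exponents will be $\ell+r$ instead of $\ell$. Some extra columns are then needed to keep the degree of $K_1$ equal to $\ell$. The corresponding columns of $M$ will be zero.

\subsection{Dual minimal bases with a longer gap}

Lemma \ref{lem:gap} provides the block that bridges the longer gap.

\begin{lemma}\label{lem:gap}
Let $0<r<\ell$, $\nu:=\ell/\gcd(\ell,r)$ and $c:=r/\gcd(\ell,r)$. There exist $Y_1,Y_2\in\FF[\lambda]^{(\nu+c)\times\nu}$ and $D\in\FF[\lambda]^{(\nu+c)\times c}$, whose nonzero entries are of the form $\pm\lambda^a$ with $0\leq a\leq\ell$, such that the following statements hold.
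\begin{itemize}
\item[\rm(a)] The matrix $[Y_1\ D]$ is unimodular.
\item[\rm(b)] $\deg Y_1<\ell$, and the coefficient of $\lambda^\ell$ in $[D\ Y_2]$ is nonsingular.
\item[\rm(c)] $\lambda^{\ell+r}Y_1+DZ+Y_2=0$ for some matrix polynomial $Z$ with $\deg Z<\ell+r$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of multiples of $r$ or of $\ell$ in $[0,\nu r]$. Since $\nu r=c\ell$ is the least common multiple of $r$ and $\ell$, this set has $\nu+c$ elements. We use it to index the rows, with unit vectors $e_t$, $t\in\mathcal T$. Let $\sigma(t)=\pm1$ alternate along $\mathcal T$, starting with $\sigma(0)=1$. For $a\leq b$ in $\mathcal T$, set
\[
u[a,b]:=\sum_{t\in\mathcal T\cap[a,b]}\sigma(t)\lambda^{-t}e_t,
\qquad a^-:=\ell\lfloor a/\ell\rfloor,\qquad b^+:=\ell\lceil b/\ell\rceil .
\]
For $1\leq j\leq c$ and $1\leq i\leq\nu$, define the columns of $D$, $Y_1$ and $Y_2$ by
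\begin{align*}
\text{column $j$ of $D$}&:=\lambda^{j\ell}\,u[(j-1)\ell,j\ell],\\
\text{column $i$ of $Y_1$}&:=-\sigma(a)\lambda^{a}\,u[a^-,a],&&a=(i-1)r,\\
\text{column $i$ of $Y_2$}&:=\sigma(b)\lambda^{\ell+b}\,u[b,b^+],&&b=ir.
\end{align*}
The exponents that occur lie in $[0,\ell]$, $[0,\ell)$ and $(0,\ell]$, respectively.

Consider the intervals $\mathcal I_i:=[(i-1)r,ir]$ and $\mathcal J_j:=[(j-1)\ell,j\ell]$. Let $W$ be the $\nu\times(\nu+c)$ matrix whose $(i,t)$ entry is $\lambda^{t-(i-1)r}$ if $t\in\mathcal I_i$, and zero otherwise. Then
\begin{equation}\label{eq:Wu}
(Wu[a,b])_i=\lambda^{-(i-1)r}\sum_{t\in\mathcal T\cap[a,b]\cap\mathcal I_i}\sigma(t).
\end{equation}
There is no common multiple of $r$ and $\ell$ strictly between $0$ and $\nu r$. Hence $\mathcal T\cap\mathcal I_i\cap\mathcal J_j$ is empty or consists of two consecutive points of $\mathcal T$, and the sum of $\sigma$ over it is zero.

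For $a=(i-1)r$, the interval $[a^-,a]$ meets $\mathcal I_i$ only in $a$, and does not meet $\mathcal I_{i'}$ if $i'>i$. If $i'<i$, its intersection with $\mathcal I_{i'}$ equals that of $[a^-,a^-+\ell]$, which is one of the $\mathcal J_j$. The same holds for $[b,b^+]$ with $b=ir$, with the cases $i'>i$ and $i'<i$ exchanged. Therefore, \eqref{eq:Wu} gives
\begin{equation}\label{eq:W}
WD=0,\qquad WY_1=-I_\nu,\qquad WY_2=\lambda^{\ell+r}I_\nu .
\end{equation}

\smallskip\noindent{\bf Proof of part (a).} The rows $\ell,2\ell,\ldots,c\ell$ of $D$ form a triangular matrix with diagonal entries $\pm1$. So $D(\lambda_0)$ has full column rank for every $\lambda_0\in\overline{\FF}$. If $Y_1(\lambda_0)\alpha+D(\lambda_0)\beta=0$, multiplication by $W(\lambda_0)$ gives $\alpha=0$, and then $\beta=0$.

\smallskip\noindent{\bf Proof of part (b).} The bound on $\deg Y_1$ was noted above. Up to sign, the columns of the coefficient of $\lambda^\ell$ in $[D\ Y_2]$ are $e_0,e_\ell,\ldots,e_{(c-1)\ell}$ and $e_r,e_{2r},\ldots,e_{\nu r}$. Each $e_t$ appears exactly once in this list.

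\smallskip\noindent{\bf Proof of part (c).} By part (a), $Y_1Z_0+DZ+Y_2=0$ for some matrix polynomials $Z_0$ and $Z$. Multiplying by $W$ and using \eqref{eq:W}, we get $Z_0=\lambda^{\ell+r}I_\nu$. Then $\deg(DZ)<2\ell+r$. The coefficient of $\lambda^\ell$ in $D$ has full column rank, so $\deg Z<\ell+r$.
\end{proof}

Now let $\epsilon=k\ell+r$, with $k\geq1$ and $0<r<\ell$, and assume that $\ell$ divides $n\epsilon$. Then $\nu$ divides $n$. Writing $\widehat X:=X\otimes I_{n/\nu}$, we define
\begin{equation}\label{eq:K1N1}
K_1:=\begin{bmatrix}
-I_n&\lambda^\ell I_n\\
&\ddots&\ddots\\
&&-I_n&\lambda^\ell I_n\\
&&&\widehat Y_1&\widehat D&\widehat Y_2
\end{bmatrix},
\qquad
N_1^T:=\begin{bmatrix}\lambda^{k\ell+r}I_n\\\vdots\\\lambda^{2\ell+r}I_n\\\lambda^{\ell+r}I_n\\\widehat Z\\I_n\end{bmatrix}.
\end{equation}
Here $K_1$ has $k$ block rows and $k+2$ block columns. The $(k+1)$th block column has width $nr/\ell$, and the others have width $n$. For $k=1$ we have $K_1=[\widehat Y_1\ \widehat D\ \widehat Y_2]$.

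\begin{lemma}\label{lem:dual}
The matrices $K_1$ and $N_1$ in \eqref{eq:K1N1} are dual minimal bases of row degrees $\ell$ and $\epsilon$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:gap}(c) gives $K_1N_1^T=0$. If the last block column of $K_1$ is deleted, what remains is square and block upper triangular, and it is unimodular by Lemma \ref{lem:gap}(a). If the first block column is deleted, what remains has a nonsingular coefficient of $\lambda^\ell$, by Lemma \ref{lem:gap}(b). So $K_1$ is a minimal basis of row degree $\ell$, with $n$ more columns than rows. Finally, $N_1$ has grade $\epsilon$ and contains the blocks $\lambda^\epsilon I_n$ and $I_n$, so it is a minimal basis of row degree $\epsilon$.
\end{proof}

\subsection{The companion forms}

For $0\leq a<b\leq d$ with $b-a\leq\ell$, we consider the following polynomials of grade $\ell$:
\[
B_{a,b}(\lambda):=P_{a+1}\lambda+P_{a+2}\lambda^2+\cdots+P_b\lambda^{b-a}.
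\]
Theorem \ref{thm:companion} is the main result of this section. The zero block column displayed in each $M$ has width $nr/\ell$.

\begin{theorem}\label{thm:companion}
Let $P(\lambda)=\sum_{t=0}^dP_t\lambda^t\in\FF[\lambda]^{m\times n}$. Assume that $\ell$ divides $nd$ but not $d$, and let $r$ be the remainder of $d$ modulo $\ell$.
\begin{itemize}
\item[\rm(a)] If $d=2\ell+1$, let $\epsilon=\ell+1$, $\eta=0$, and
\[
M=\begin{bmatrix}P_{\ell+1}+B_{\ell+1,d}&0&P_0+B_{0,\ell}\end{bmatrix}.
\]
\item[\rm(b)] If $d>3\ell$, let $\epsilon=d-2\ell=k\ell+r$, $\eta=\ell$, $K_2=[-I_m\ \ \lambda^\ell I_m]$, and
\[
M=\begin{bmatrix}
B_{d-\ell,d}&B_{d-2\ell,d-\ell}&\cdots&B_{2\ell+r,3\ell+r}&0&B_{\ell,\ell+r}\\
0&\cdots&0&B_{\ell+r,2\ell+r}&0&P_0+B_{0,\ell}
\end{bmatrix},
\]
where the $(1,j)$ block is $B_{d-j\ell,\,d-(j-1)\ell}$ for $1\leq j\leq k$, and $B_{\ell+r,2\ell+r}$ is the $(2,k)$ block.
\end{itemize}
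In both cases, with $K_1$ as in \eqref{eq:K1N1}, the matrix polynomial \eqref{eq:BMB} is a blockwise companion $\ell$-ification without repetition. All the constant entries of its coefficients are $0$ or $\pm1$.
\end{theorem}

\begin{proof}
In both cases $\ell$ divides $n\epsilon$, so Lemma \ref{lem:dual} applies. In case (a),
\[
MN_1^T=\lambda^{\ell+1}(P_{\ell+1}+B_{\ell+1,d})+P_0+B_{0,\ell}=P.
\]
In case (b) we have $N_2=[\lambda^\ell I_m\ \ I_m]$. In the product $N_2MN_1^T$, each block $B_{a,b}$ is multiplied by $\lambda^a$, and $P_0$ is multiplied by $1$. The intervals $(a,b]$ that occur are
\[
(0,\ell],\quad(\ell,\ell+r],\quad(\ell+r,2\ell+r],\quad(2\ell+r,3\ell+r],\quad\ldots,\quad(d-\ell,d],
\]
and they partition $(0,d]$. Thus $N_2MN_1^T=P$ again.

By Theorem \ref{thm:DPV}, \eqref{eq:BMB} is a strong $\ell$-ification of every $P$. Each $P_t$ occurs in it once, and the remaining entries are as stated. Replacing entries by $p\times p$ blocks gives the same construction for size $pm\times pn$, so the form is blockwise.
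\end{proof}

\begin{example}
Let $\ell=2$ and let $n$ be even. Lemma \ref{lem:gap} with $r=1$ gives
\[
[\,Y_1\mid D\mid Y_2\,]=\left[\begin{array}{cc|c|cc}
-1&\lambda&\lambda^2&0&0\\
0&-1&-\lambda&\lambda^2&0\\
0&0&1&-\lambda&\lambda^2
\end{array}\right],\qquad Z=\begin{bmatrix}\lambda&-\lambda^2\end{bmatrix}.
\]
The polynomials
\[
\begin{bmatrix}
\lambda^2P_5+\lambda P_4+P_3&0&\lambda^2P_2+\lambda P_1+P_0\\
\widehat Y_1&\widehat D&\widehat Y_2
\end{bmatrix}
\]
and
\[
\left[\begin{array}{ccc|c}
\lambda^2P_7+\lambda P_6&0&\lambda P_3&-I_m\\
\lambda^2P_5+\lambda P_4&0&\lambda^2P_2+\lambda P_1+P_0&\lambda^2I_m\\\hline
\rule{0pt}{2.8ex}\widehat Y_1&\widehat D&\widehat Y_2&0
\end{array}\right]
\]
are companion quadratifications for $m\times n$ polynomials of grades $5$ and $7$, respectively.
\end{example}

\begin{corollary}\label{cor:existence}
If $\ell$ divides $nd$ or $md$ and \eqref{eq:grades} holds, then $m\times n$ matrix polynomials of grade $d$ have a blockwise companion $\ell$-ification without repetition. It can be chosen of the form \eqref{eq:BMB}, with $K_1$ and $K_2$ independent of $P$.
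\end{corollary}

\begin{proof}
If $\ell$ divides $d$, take a Frobenius-like companion form from \cite{DDM}; see \cite[Section 4.1]{DPV}. Otherwise, apply Theorem \ref{thm:companion} to $P$ if $\ell$ divides $nd$. If $\ell$ divides $md$, apply it to $P^T$ and transpose the result.
\end{proof}

\begin{remark}
The forms in Theorem \ref{thm:companion} keep the cost-free recovery procedures of block Kronecker matrix polynomials. By \cite[Theorem 6.2]{DPV}, their right and left minimal indices are those of $P$ increased by $\epsilon$ and $\eta$. By \cite[Lemmas 6.4 and 6.7]{DPV}, the vectors of a right minimal basis, and the right eigenvectors for a finite eigenvalue $\lambda_0$, have upper part $N_1(\lambda)^Tx$ and $N_1(\lambda_0)^Tx$, where $x$ is the corresponding vector for $P$. Hence $x$ is their $(k+2)$th block. For the eigenvalue $\infty$, reversal shows that $x$ is the first block. Left vectors are recovered in the same way from $N_2$.
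\end{remark}

\section{The existence problem for square matrix polynomials}\label{sec:square}

In this section $\FF$ is algebraically closed. The results therefore apply to real templates that are valid for complex polynomials. We bound from below the size of any template of $\ell$-ifications, strong or not, and compare the bound with \eqref{eq:size}.

\subsection{A counting argument}

We denote by $\wt(X)$ the number of nonzero entries of a vector or matrix $X$. Lemma \ref{lem:weight} says that a linear map needs many rows in order to increase the weight of every nonzero vector by a given factor.

\begin{lemma}\label{lem:weight}
Let $k\geq1$ be an integer, and let $\Gamma$ be a matrix over $\FF$ with $n$ columns and fewer than $(k+1)n$ nonzero rows. Then there is a vector $x\neq0$ such that $\wt(\Gamma x)\leq k\wt(x)$.
\end{lemma}

\begin{proof}
Assign the value $1$ to each of the linear forms $x\mapsto(\Gamma x)_i$, and the value $-k$ to each of the $n$ coordinate forms. For a subspace $\mathcal X\subseteq\FF^n$, let $\omega(\mathcal X)$ be the total value of the forms that do not vanish identically on $\mathcal X$. Since $\FF$ is infinite, some $x\in\mathcal X$ is a zero of none of these forms, and then $\omega(\mathcal X)=\wt(\Gamma x)-k\wt(x)$.

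Suppose that the lemma is false. Then $\omega(\mathcal X)\geq1$ for every $\mathcal X\neq\{0\}$. Group the forms counted in $\omega(\mathcal X)$ according to the hyperplane of $\mathcal X$ on which they vanish. Some group has positive total value, so its hyperplane $\mathcal H$ satisfies $\omega(\mathcal H)\leq\omega(\mathcal X)-1$. Descending from $\FF^n$ to $\{0\}$ in $n$ such steps, we obtain $\omega(\FF^n)\geq n$. However, $\omega(\FF^n)<(k+1)n-kn=n$.
\end{proof}

The value at $\lambda=1$ of any template of grade $\ell$, square or not, can be written as
\begin{equation}\label{eq:CA}
\LL[P](1)=C+A(P),
\end{equation}
where $C$ is constant, $A(P)$ is linear in $P$, and each entry of $A(P)$ involves at most $\ell+1$ variables. On the other hand, the entries of $P(1)$ are sums of disjoint sets of $d+1$ variables.

\begin{lemma}\label{lem:count}
If $\Psi$ and $\Phi$ are constant matrices such that $\tr(\Psi^TA(P))=\tr(\Phi^TP(1))$ for all $P$, then $(d+1)\wt(\Phi)\leq(\ell+1)\wt(\Psi)$. In particular, if $w^TA(P)z=y^TP(1)x$ for all $P$, then
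\begin{equation}\label{eq:count}
(d+1)\wt(y)\wt(x)\leq(\ell+1)\wt(w)\wt(z).
\end{equation}
\end{lemma}

\begin{proof}
The linear form $\tr(\Phi^TP(1))$ involves exactly $(d+1)\wt(\Phi)$ variables, and $\tr(\Psi^TA(P))$ involves at most $(\ell+1)\wt(\Psi)$. For \eqref{eq:count}, take $\Psi=wz^T$ and $\Phi=yx^T$.
\end{proof}

\subsection{A normal form for templates}

For the rest of this section, $\LL$ is a template of grade $\ell$ and size $h\times h$, with $h=n+s$, such that $\LL[P]$ is an $\ell$-ification of every $n\times n$ polynomial $P$ of grade $d$. In the notation \eqref{eq:CA},
\begin{equation}\label{eq:rank}
\rank(C+A(P))=s+\rank P(1)\qquad\text{for all }P.
\end{equation}
If $\LL^{(2)}$ is also an $\ell$-ification of every $2n\times2n$ polynomial of grade $d$, we can apply it to a permutation of $\left[\begin{smallmatrix}0&P\\P'&0\end{smallmatrix}\right]$. This gives
\begin{equation}\label{eq:rank2}
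\rank\begin{bmatrix}C&A(P)\\A(P')&C\end{bmatrix}=2s+\rank P(1)+\rank P'(1)\qquad\text{for all }P,P'.
\end{equation}
Replacing $C$ and $A(P)$ by their transposes does not affect \eqref{eq:rank}, \eqref{eq:rank2}, Lemma \ref{lem:count}, or the absence of repetition. We are therefore free to do so in the next lemma.

\begin{lemma}\label{lem:normal}
The following statements hold.
\begin{itemize}
\item[\rm(a)] $\det(C+A(P))=\gamma\det P(1)$ for a constant $\gamma\neq0$.
\item[\rm(b)] After transposing $C$ and $A(P)$ if necessary, there are nonsingular constant matrices $E$ and $F$ such that
\begin{equation}\label{eq:normal}
ECF=\begin{bmatrix}0&0\\0&I_s\end{bmatrix},\qquad
EA(P)F=\begin{bmatrix}P(1)&A_{12}(P)\\A_{21}(P)&A_{22}(P)\end{bmatrix}\quad\text{for all }P.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of part (a).} For $\mu\in\{0,1\}$, $\det\LL[P](\mu)$ and $\det P(\mu)$ are polynomials in the variables with the same zeros, and the second one is irreducible. Hence $\det\LL[P](\mu)=\gamma_\mu(\det P(\mu))^{k_\mu}$, with $\gamma_\mu\neq0$ and $k_\mu\geq1$. For regular $P$, the quotient $\det\LL[P](\lambda)/\det P(\lambda)$ does not depend on $\lambda$. Taking $P(0)=I_n$ and an arbitrary nonsingular $P(1)$, we get $\gamma_0=\gamma_1(\det P(1))^{k_1-1}$. So $k_1=1$.

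\smallskip\noindent{\bf Proof of part (b).} By \eqref{eq:rank}, $C$ has rank $s$, so we can choose $E$ and $F$ satisfying the first equality. Let $S(P)$ be the leading $n\times n$ block of $EA(P)F$. Apply part (a) to $tP$ and compare the coefficients of $t^n$. This gives
\[
\det S(P)=\gamma'\det P(1),\qquad\gamma'\neq0 .
\]
Note that if $\det(X+X_0)=\det X$ for all $X\in\FF^{n\times n}$, then $X_0=0$. Indeed, if $X_0\neq0$, we may assume that $X_0=I_q\oplus0$ with $q\geq1$, and $X=0\oplus I_{n-q}$ violates the equality. It follows that the restriction $S_0$ of $S$ to constant polynomials is injective, and hence bijective.

If $P(1)=0$, then $\det(S_0(X)+S(P))=\gamma'\det X=\det S_0(X)$ for all $X$, so $S(P)=0$. Therefore $S(P)=S_0(P(1))$ for all $P$. By Theorem \ref{thm:classical}(a), $S(P)=UP(1)V$ or $S(P)=UP(1)^TV$. In the second case we transpose. Finally, we absorb the two nonsingular factors into $E$ and $F$.
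\end{proof}

We fix such $E$ and $F$. Let $G^T$ consist of the first $n$ rows of $E$, and let $H$ consist of the first $n$ columns of $F$. Then $G,H\in\FF^{h\times n}$, and
\begin{equation}\label{eq:GAH}
G^TA(P)H=P(1)\qquad\text{for all }P.
\end{equation}
Lemma \ref{lem:second} records the information given by the terms of second order in $P$.

\begin{lemma}\label{lem:second}
Let $y^TP(1)=0$ and $P'(1)x=0$. If $P=P'$, or if \eqref{eq:rank2} holds, then
\[
y^TA_{12}(P)A_{21}(P')x=0 .
\]
\end{lemma}

\begin{proof}
We use the following fact. Let $T(t)=T_0+tT_1+\cdots$ be a matrix of formal power series whose rank equals that of $T_0$. Then $u^TT_1v=0$ whenever $u^TT_0=0$ and $T_0v=0$. To see this, choose bases in which $T_0=I_q\oplus0$. The Schur complement of the leading $q\times q$ block of $T(t)$ is zero, and its coefficient of $t$ is the trailing block of $T_1$.

The Schur complement of the block $I_s+tA_{22}(P)$ in $E(C+tA(P))F$ is $tT(t)$, where
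\[
T(t)=P(1)-tA_{12}(P)A_{21}(P)+O(t^2).
\]
By \eqref{eq:rank}, applied to $tP$ for all $t\neq0$, this matrix has the same rank as $P(1)$. This proves the case $P=P'$.

If \eqref{eq:rank2} holds, apply it to $tP$ and $tP'$, and multiply the block matrix by $E\oplus E$ and $F\oplus F$. The Schur complement of the submatrix of order $2s$ that contains both blocks $I_s$ is $tT(t)$, where now
\[
T(t)=\begin{bmatrix}0&P(1)\\P'(1)&0\end{bmatrix}
-t\begin{bmatrix}A_{12}(P)A_{21}(P')&0\\0&A_{12}(P')A_{21}(P)\end{bmatrix}+O(t^2).
\]
Again $T(t)$ has the same rank as $T_0$. Take $u^T=[y^T\ 0]$ and $v^T=[x^T\ 0]$.
\end{proof}

\subsection{Lower bounds on the size}

We can now prove the main result of this section.

\begin{theorem}\label{thm:lower}
Let $\FF$ be algebraically closed, and let $\LL$ be an $h\times h$ template of grade $\ell$ that is an $\ell$-ification of every $n\times n$ matrix polynomial of grade $d>\ell$. Then the following statements hold.
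\begin{itemize}
\item[\rm(a)] $h\geq2n$.
\item[\rm(b)] If $d>2\ell+1$, then $h>\sqrt5\,n$.
\item[\rm(c)] If $d>2\ell+1$ and $\LL^{(2)}$ is an $\ell$-ification of every $2n\times2n$ matrix polynomial of grade $d$, then $h\geq3n$.
\item[\rm(d)] If $d>2\ell+1$ and $\LL$ is without repetition, then $h\geq3n$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Proof of part (a).} Suppose that $h<2n$. Lemma \ref{lem:weight} with $k=1$ gives nonzero vectors $y$ and $x$ with $\wt(Gy)\leq\wt(y)$ and $\wt(Hx)\leq\wt(x)$. By \eqref{eq:GAH}, we may use \eqref{eq:count} with $w=Gy$ and $z=Hx$. This gives $d\leq\ell$, a contradiction.

In the remaining parts we have $d+1>2(\ell+1)$.

\smallskip\noindent{\bf Proof of part (b).} Let $f$ be the dimension of the image of the linear map $A$. Choose $f$ entries of $A(P)$ that span all its entries, regarded as linear forms in $P$. By \eqref{eq:GAH}, the $n^2$ entries of $P(1)$ are linear combinations of the chosen ones. So there is a linear map $\Phi\mapsto\Psi$, with $\Psi$ supported on $f$ fixed positions, such that $\tr(\Psi^TA(P))=\tr(\Phi^TP(1))$ for all $P$. If $f<3n^2$, Lemma \ref{lem:weight} gives $\Phi\neq0$ with $\wt(\Psi)\leq2\wt(\Phi)$, contrary to Lemma \ref{lem:count}. Hence $f\geq3n^2$.

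Let $\mathcal U$ be the space of polynomials $P$ for which $P(1)$ is strictly upper triangular. Since $A(P)$ determines $P(1)$, the space $A(\mathcal U)$ has dimension $f-n(n+1)/2$. Set $B:=C+A(I_n)$. By Lemma \ref{lem:normal}(a), $\det(B+tA(P))=\gamma$ for all $P\in\mathcal U$ and all $t$. Thus $B^{-1}A(\mathcal U)$ is a linear space of nilpotent matrices, and Theorem \ref{thm:classical}(b) yields
\[
3n^2-\frac{n(n+1)}2\leq\frac{h(h-1)}2 .
\]
Therefore $h^2\geq5n^2+(h-n)>5n^2$.

\smallskip\noindent{\bf Proof of part (c).} Suppose that $h<3n$. By Lemma \ref{lem:weight} with $k=2$, there is $x\neq0$ such that $z:=Hx$ satisfies $\wt(z)\leq2\wt(x)$. Let $b$ be the dimension of the space of all vectors $A(P)z$. Choose $b$ entries of $A(P)z$ that span all its entries, regarded as linear forms in $P$. Since $P(1)x=G^TA(P)z$, there is a matrix $\widetilde G\in\FF^{h\times n}$ with at most $b$ nonzero rows such that
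\[
P(1)x=\widetilde G^TA(P)z\qquad\text{for all }P.
\]
If $b<2n$, Lemma \ref{lem:weight} gives $u\neq0$ with $\wt(\widetilde Gu)\leq\wt(u)$. Then \eqref{eq:count}, applied to $(\widetilde Gu)^TA(P)z=u^TP(1)x$, gives $d+1\leq2(\ell+1)$, which is false. So $b\geq2n$.

By \eqref{eq:normal}, the two blocks of $EA(P)z$ are $P(1)x$ and $A_{21}(P)x$, and the first of them ranges over all of $\FF^n$. Consequently, the space
\[
\mathcal R:=\{A_{21}(P')x:\ P'(1)x=0\}\subseteq\FF^{s\times1}
\]
has dimension $b-n\geq n$. The same argument, with rows and columns exchanged, gives $y\neq0$ such that
\[
\mathcal K:=\{y^TA_{12}(P):\ y^TP(1)=0\}\subseteq\FF^{1\times s}
\]
has dimension at least $n$. Since \eqref{eq:rank2} holds, Lemma \ref{lem:second} shows that $\mathcal K$ annihilates $\mathcal R$. Hence $s\geq2n$, contradicting $h<3n$.

\smallskip\noindent{\bf Proof of part (d).} Say that row $\rho$ of $A$ has \emph{type} $i$ if row $\rho$ of $G$ is a nonzero multiple of $e_i^T$. Similarly, column $\kappa$ of $A$ has type $j$ if row $\kappa$ of $H$ is a nonzero multiple of $e_j^T$. By \eqref{eq:GAH} and the absence of repetition, each of the $d+1$ variables in the $(i,j)$ entry of $P$ occurs in exactly one entry of $A(P)$, which lies in a row of type $i$ and a column of type $j$. These variables occupy at least three entries, because $d+1>2(\ell+1)$.

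Suppose that $h<3n$. Then there are $i_0$ and $j_0$ such that at most two rows have type $i_0$ and at most two columns have type $j_0$. For each $i$, two of the variables in the $(i,j_0)$ entry of $P$ must lie in the same column $\kappa$ of $A(P)$ and in different rows. Let $P^{(i)}$ be the polynomial in which these two variables equal $1$ and $-1$, and all the others are zero. Then
\[
P^{(i)}(1)=0,\qquad A(P^{(i)})=g_ie_\kappa^T,
\]
where $g_i\neq0$ is supported on rows of type $i$. Since $e_\kappa^TH\neq0$, \eqref{eq:GAH} gives $G^Tg_i=0$, and so $A_{12}(P^{(i)})=0$. Moreover, $A(P^{(i)})He_{j_0}$ is a nonzero multiple of $g_i$, and the $g_i$ have disjoint supports. By \eqref{eq:normal}, the $n$ vectors $A_{21}(P^{(i)})e_{j_0}$ are linearly independent.

Exchanging rows and columns, we obtain polynomials $Q^{(1)},\ldots,Q^{(n)}$ with $Q^{(j)}(1)=0$ and $A_{21}(Q^{(j)})=0$, such that the $n$ row vectors $e_{i_0}^TA_{12}(Q^{(j)})$ are linearly independent. Lemma \ref{lem:second} with $P=P'=P^{(i)}+Q^{(j)}$ gives
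\[
e_{i_0}^TA_{12}(Q^{(j)})\,A_{21}(P^{(i)})e_{j_0}=0\qquad\text{for all }i,j.
\]
Hence $s\geq2n$, again a contradiction.
\end{proof}

As a consequence, we obtain the classification announced in Section \ref{sec:intro}.

\begin{theorem}\label{thm:classification}
Let $\FF$ be algebraically closed and $1\leq\ell<d$. For $n\times n$ matrix polynomials of grade $d$, the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] There is a blockwise companion $\ell$-ification.
\item[\rm(b)] There is a companion $\ell$-ification without repetition.
\item[\rm(c)] $\ell$ divides $nd$, and $d=2\ell$, $d=2\ell+1$ or $d\geq3\ell$.
\end{itemize}
Moreover, there is no companion $\ell$-ification of any kind if $d<2\ell$ or if $2\ell+1<d\leq\sqrt5\,\ell$.
\end{theorem}

\begin{proof}
Corollary \ref{cor:existence} shows that (c) implies (a) and (b). All the other claims follow from Theorem \ref{thm:lower} with $h=nd/\ell$, as given by \eqref{eq:size}.
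\end{proof}

For $\ell=2$ there is no integer strictly between $2\ell+1$ and $3\ell$, so the result is unconditional.

\begin{corollary}
Over an algebraically closed field, $n\times n$ matrix polynomials of grade $d>2$ have a companion quadratification if and only if $nd$ is even and $d\neq3$.
\end{corollary}

\begin{remark}
When \eqref{eq:grades} fails, one can regard $P$ as a polynomial of grade $2\ell$ or $3\ell$ and use a Frobenius-like companion form. This gives an $\ell$-ification of size $2n$ or $3n$, with spurious eigenvalues at infinity. By Theorem \ref{thm:lower}, this padding has the least possible size among all templates if $d<2\ell$, and among those in parts (c) and (d) of that theorem if $2\ell+1<d<3\ell$.
\end{remark}

\section{The existence problem for rectangular matrix polynomials}\label{sec:rectangular}

In this section $\FF$ is again arbitrary. The procedure in \cite[Section 5]{DPV} first fixes two pairs of dual minimal bases and then solves $N_2MN_1^T=P$ for $M$. Theorem \ref{thm:fixed} determines when the second step can be done by copying.

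\begin{theorem}\label{thm:fixed}
Let $\ell<d$ divide $nd$ or $md$. Condition \eqref{eq:grades} holds if and only if there are dual minimal bases as in Theorem \ref{thm:DPV}, independent of $P$, and a template $M[P]$ of grade $\ell$ such that $N_2M[P]N_1^T=P$ for all $m\times n$ matrix polynomials $P$ of grade $d$.
\end{theorem}

\begin{proof}
If \eqref{eq:grades} holds, use the forms in the proof of Corollary \ref{cor:existence}.

Conversely, the identity $N_2M[P]N_1^T=P$ is affine in $P$, so it also holds over $\overline{\FF}$. Write $M[P](1)=C+A(P)$ as in \eqref{eq:CA}. Then $N_2(1)A(P)N_1(1)^T=P(1)$. By Theorem \ref{thm:dual}(a), $N_1$ has $n(1+\epsilon/\ell)$ columns and $N_2$ has $m(1+\eta/\ell)$ columns. Apply Lemma \ref{lem:weight} to $N_1(1)^T$ with $k=1+\lfloor\epsilon/\ell\rfloor$, and to $N_2(1)^T$ with $k=1+\lfloor\eta/\ell\rfloor$. From \eqref{eq:count} we obtain
\[
d+1\leq(\ell+1)\bigl(1+\lfloor\epsilon/\ell\rfloor\bigr)\bigl(1+\lfloor\eta/\ell\rfloor\bigr).
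\]
Recall that $\epsilon+\eta=d-\ell$. If $d<2\ell$, the right-hand side equals $\ell+1$, which is impossible. If $d<3\ell$, it is at most $2(\ell+1)$, so $d\leq2\ell+1$.
\end{proof}

The excluded grades become available for wide polynomials if the lower block is allowed to depend on $P$. The idea is to create many columns that carry no data, and to use them for splitting the sums of variables that appear in $M$.

\begin{theorem}\label{thm:wide}
Let $1\leq\ell<d$, $\nu:=\ell(\ell+1)$ and $\tau:=\nu(d+1)+2$. If $\ell$ divides $nd$ and $n\geq\nu(\ell+1)\tau\,m$, then $m\times n$ matrix polynomials of grade $d$ have a blockwise companion $\ell$-ification.
\end{theorem}

\begin{proof}
Set $\epsilon:=d-\ell$.

\smallskip\noindent{\bf Step 1: a minimal basis with unused columns.} By Theorem \ref{thm:dual}(a), there are dual minimal bases $K'$, with $\ell\epsilon$ rows of degree $\ell+1$, and $N'$, with $\nu$ rows of degree $\epsilon$. The map $u\mapsto uN'^T$ sends row vectors of grade $\ell$ to row vectors of grade $d$. It is injective by Theorem \ref{thm:dual}(b), and hence bijective, because $(\nu+\ell\epsilon)(\ell+1)=\nu(d+1)$.

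By Theorem \ref{thm:dual}(c), there is $Y$ of grade $\ell$ with $(I_\epsilon\otimes L_\ell)Y=K'$. Set
\[
K^\circ:=\begin{bmatrix}Y&I_\epsilon\otimes\Lambda_\ell\end{bmatrix}.
\]
If $u^TK^\circ(\lambda_0)=0$, then $u^T=v^T(I_\epsilon\otimes L_\ell(\lambda_0))$ for some $v$. It follows that $v^TK'(\lambda_0)=0$, so $u=0$. The same argument applies to the leading coefficients. Thus $K^\circ$ is a minimal basis of row degree $\ell$.

The matrix $YN'^T$ has grade $\ell+\epsilon$ and is annihilated by $I_\epsilon\otimes L_\ell$. So it equals $-(I_\epsilon\otimes\Lambda_\ell)Z$ for some $Z$ of grade $\epsilon$. Then $N^\circ:=[N'\ Z^T]$ is a minimal basis of row degree $\epsilon$, dual to $K^\circ$. Every row vector of grade $d$ and length $\nu$ can be written as $[u\ \ 0]\,(N^\circ)^T$, where $u$ has grade $\ell$ and depends linearly on that vector.

\smallskip\noindent{\bf Step 2: a strong $\ell$-ification.} Write $n=k\nu+n'$ with $0\leq n'<\nu$. Then $\ell$ divides $n'\epsilon$. If $n'>0$, choose dual minimal bases $K''$ and $N''$ of row degrees $\ell$ and $\epsilon$, where $N''$ has $n'$ rows. Let $K$ be the direct sum of $k$ copies of $K^\circ$ and, if $n'>0$, of $K''$. Define $N$ in the same way.

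By Step 1 and Theorem \ref{thm:dual}(c), we can solve $MN^T=P$ one row and one summand at a time, with $M$ of grade $\ell$ and linear in $P$. Each entry of each coefficient of $M$ is then a linear combination of at most $\nu(d+1)$ variables. By Theorem \ref{thm:DPV}, $\left[\begin{smallmatrix}M\\K\end{smallmatrix}\right]$ is a strong $\ell$-ification of $P$. The last column of each copy of $K^\circ$ gives a column of this matrix that equals $\Lambda_\ell$ in the last $\ell+1$ rows of the copy and is zero elsewhere. We call it the \emph{spare column} of the copy.

\smallskip\noindent{\bf Step 3: removing the sums.} Since $k\geq m(\ell+1)\tau$, we can assign $\tau$ copies to each pair $(i,a)$, with $1\leq i\leq m$ and $0\leq a\leq\ell$, using no copy twice. For each copy assigned to $(i,a)$, add to row $i$ the row of $K$ in which its spare column has the entry $\lambda^a$. That spare column now has $\lambda^a$ in row $i$, and zeros in the other rows among the first $m$.

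Consider any column other than the spare columns of assigned copies. The coefficient of $\lambda^a$ in its $i$th entry, for $i\leq m$, is a sum of at most $\tau-1$ terms, each a constant or a multiple of one variable. Remove each term $\xi$ by subtracting $\xi$ times the spare column of a copy assigned to $(i,a)$. Use different copies for different terms, and never the copy to which the column belongs. After doing this for all $(i,a)$, the first $m$ entries of the column are zero, and its entries in the rows of its own summand are unchanged. In the rows of any other summand it is zero, apart from at most one block $-\xi\Lambda_\ell$.

The result is a template. The operations do not involve $\lambda$, so for every $P$ it is strictly equivalent to $\left[\begin{smallmatrix}M\\K\end{smallmatrix}\right]$. Hence it is a companion form. If the variables are replaced by $p\times p$ blocks, Step 2 holds with $K\otimes I_p$ and $N\otimes I_p$, and Step 3 consists of block row and block column operations. So the form is blockwise.
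\end{proof}

By transposition, the same conclusion holds if $\ell$ divides $md$ and $m\geq\nu(\ell+1)\tau\,n$.

\section{Conclusions}\label{sec:conclusions}

Companion $\ell$-ifications do not require that $\ell$ divides the grade. If $\ell$ divides $nd$ or $md$, the family of strong block minimal bases matrix polynomials contains one whenever $d=2\ell$, $d=2\ell+1$ or $d\geq3\ell$. For square polynomials over an algebraically closed field, these are the only grades $d>\ell$ for which a blockwise companion form, or one without repetition, can exist. For $\ell=2$, they are the only grades $d>2$ for which any companion form can exist.

Two questions are left open. The first is whether a square companion form can exist for $\max\{2\ell+1,\sqrt5\,\ell\}<d<3\ell$; the smallest such case is $\ell=3$, $d=8$. By Theorem \ref{thm:lower}, such a form would have to repeat some variable and would have to fail for $2\times2$ blocks. The second is to find the least ratio $n/m$ at which an excluded grade becomes available. We have made no attempt to optimize the constant in Theorem \ref{thm:wide}.

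\begin{thebibliography}{99}

\bibitem{ABV} J.~Alper, T.~Bogart, and M.~Velasco, \emph{A lower bound for the determinantal complexity of a hypersurface}, Found. Comput. Math., 17 (2017), pp.~829--836.

\bibitem{BR} D.~A. Bini and L.~Robol, \emph{On a class of matrix pencils and $\ell$-ifications equivalent to a given matrix polynomial}, Linear Algebra Appl., 502 (2016), pp.~275--298.

\bibitem{Fiedler} F.~De Ter\'an, F.~M. Dopico, and D.~S. Mackey, \emph{Fiedler companion linearizations and the recovery of minimal indices}, SIAM J. Matrix Anal. Appl., 31 (2010), pp.~2181--2204.

\bibitem{DDM} F.~De Ter\'an, F.~M. Dopico, and D.~S. Mackey, \emph{Spectral equivalence of matrix polynomials and the index sum theorem}, Linear Algebra Appl., 459 (2014), pp.~264--333.

\bibitem{zigzag} F.~De Ter\'an, F.~M. Dopico, D.~S. Mackey, and P.~Van Dooren, \emph{Polynomial zigzag matrices, dual minimal bases, and the realization of completely singular polynomials}, Linear Algebra Appl., 488 (2016), pp.~460--504.

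\bibitem{DDV} F.~De Ter\'an, F.~M. Dopico, and P.~Van Dooren, \emph{Constructing strong $\ell$-ifications from dual minimal bases}, Linear Algebra Appl., 495 (2016), pp.~344--372.

\bibitem{DHP} F.~De Ter\'an, C.~Hernando, and J.~P\'erez, \emph{Structured strong $\ell$-ifications for structured matrix polynomials in the monomial basis}, Electron. J. Linear Algebra, 37 (2021), pp.~35--71; arXiv:2010.06033.

\bibitem{Dieudonne} J.~Dieudonn\'e, \emph{Sur une g\'en\'eralisation du groupe orthogonal \`a quatre variables}, Arch. Math., 1 (1949), pp.~282--287.

\bibitem{DLPV} F.~M. Dopico, P.~W. Lawrence, J.~P\'erez, and P.~Van Dooren, \emph{Block Kronecker linearizations of matrix polynomials and their backward errors}, Numer. Math., 140 (2018), pp.~373--426.

\bibitem{DPV} F.~M. Dopico, J.~P\'erez, and P.~Van Dooren, \emph{Block minimal bases $\ell$-ifications of matrix polynomials}, Linear Algebra Appl., 562 (2019), pp.~163--204; arXiv:1803.06306.

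\bibitem{Flanders} H.~Flanders, \emph{On spaces of linear transformations with bounded rank}, J. London Math. Soc., 37 (1962), pp.~10--16.

\bibitem{Forney} G.~D. Forney, Jr., \emph{Minimal bases of rational vector spaces, with applications to multivariable linear systems}, SIAM J. Control, 13 (1975), pp.~493--520.

\bibitem{Gerstenhaber} M.~Gerstenhaber, \emph{On nilalgebras and linear varieties of nilpotent matrices, I}, Amer. J. Math., 80 (1958), pp.~614--622.

\bibitem{Singleton} R.~C. Singleton, \emph{Maximum distance $q$-nary codes}, IEEE Trans. Inform. Theory, 10 (1964), pp.~116--118.

\end{thebibliography}

\end{document}
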